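\documentclass[a4paper,reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Optimal control of ML equations beyond the Slater condition]
{Optimal control of the relativistic Maxwell--Newton--Lorentz equations beyond the Slater condition}
\author{Claude}
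\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the steering of a charged particle, coupled to its own Maxwell field, by a stationary magnetic field under pointwise constraints on its position. Meyer, Schnepp and Thoma derived Karush--Kuhn--Tucker (KKT) conditions for this problem under a linearized Slater condition. Suppose that the particle starts in the interior of a tube with a regular wall. If it does not stop on the wall, we prove that the Slater condition holds automatically, unless the particle reaches the wall along an arc it has traversed before or hits it head-on at the final time. For $C^{1,1}$ constraints we obtain the KKT conditions in these two cases as well, even where the Slater condition fails, provided that the contact times form a null set, no wall point is passed in opposite directions, and a head-on impact grazes no face of the wall. For convex $C^{1,1}$ constraints, nonzero initial momentum and small charge, every global minimizer satisfies the KKT conditions, with no hypothesis on its trajectory. We also remove the feasibility assumption from the existence theorem. An example with $C^1$ data shows that the KKT conditions can fail.
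\end{abstract}

\maketitle

\textbf{Key words.} Optimal control, Abraham model, state constraints, constraint qualification, harmonic approximation.

\textbf{AMS subject classification.} 49K20, 49K15, 49J20, 35Q61, 31B05

\section{Introduction}

This paper deals with a model problem from accelerator physics. A relativistic charged particle moves in a cavity under the influence of its own electromagnetic field and of an external magnetic field. The external field is the gradient of a harmonic function, whose Dirichlet datum is the control. The particle has to stay in a tube $\tilde\Omega=\{g_1\le0,\dots,g_m\le0\}$ during a time interval $[0,T]$. The problem was introduced by Meyer, Schnepp and Thoma \cite{MST}, see also \cite{Thoma}. They proved that an optimal control exists if there is a feasible one. Their main result \cite[Theorem 6.6]{MST} is a KKT system for local minimizers which satisfy a linearized Slater condition. That condition concerns the linearized coupled system at the unknown optimum and is not verified in \cite{MST}. It is not evident, since the control does not depend on time, its potential is harmonic, and the force it produces is orthogonal to the velocity.

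We assume throughout that the particle starts in the interior of the tube and that the $g_i$ satisfy the Mangasarian--Fromovitz condition on its wall. Our main result, Theorem \ref{thm:kkt}, concerns local minimizers for which the particle does not stop on the wall. It gives the KKT system, for arbitrary charge, initial fields and final time, in each of the following cases.
\begin{itemize}
\item[(a)] The particle does not reach the wall along an arc it has traversed before, and it does not hit the wall head-on at time $T$. In this case we prove the Slater condition.
\item[(b)] The $g_i$ are of class $C^{1,1}$, the contact times form a null set, no wall point is passed in opposite directions, and a head-on impact, if there is one, is transversal to all faces which it meets. This case allows orbits that are run through many times, and it contains minimizers at which the Slater condition is false.
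\end{itemize}
Both conditions can be read off from the trajectory. For weak coupling we obtain a result whose hypotheses involve the data only. If the $g_i$ are convex and $C^{1,1}$, the initial momentum is not zero and the charge is small enough, then every global minimizer satisfies the KKT system (Theorem \ref{thm:weak}). Convexity can be dropped for all but at most one value of $T$. We also show that feasible controls always exist (Theorem \ref{thm:ex}). Some hypothesis on the data or the trajectory is necessary: in Section \ref{sec:examples} we give a local minimizer without Lagrange multipliers for data of class $C^1$.

We now relate this to the literature. For state-constrained ordinary differential equations, normality of the multiplier rule is usually derived from inward pointing conditions, see \cite{RV}. Such arguments vary the control locally in time, which is impossible here. Optimal control of kinetic plasma models by external fields or currents is studied in \cite{Knopf,Weber}, and controllability in \cite{GHK}. Approximation by harmonic functions is an established tool in the control of fluids, see for instance \cite{GH}. The closest use of it known to us is that of Ammari, Hmidi and Yang \cite{AHY}, who steer planar point vortices along prescribed analytic arcs by a stationary harmonic potential. In our problem the curve cannot be chosen. It has finite smoothness and may overlap itself. We therefore use a duality argument which goes back to Hartogs and Rosenthal \cite{HR}; see \cite{Weinstock} for elliptic equations. The use of second variations at points where a constraint degenerates is the basic idea of the theory of abnormal extremal problems \cite{Avakov,Arutyunov}. Our feasibility proof rests on the classical fact that particles follow the lines of a strong magnetic field, see \cite{BG} for a rigorous account. We are not aware of earlier work which verifies or removes the Slater condition for the problem of \cite{MST}.

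Sections \ref{sec:model} and \ref{sec:problem} contain the model, the control problem and the standing assumptions. In Section \ref{sec:state} we write the state system as a smooth Volterra equation. Section \ref{sec:ex} treats existence, Section \ref{sec:nec} the optimality conditions, and Section \ref{sec:examples} two examples. Two proofs are deferred to the appendices.

\section{Statement of the physical model}\label{sec:model}

Let $\Omega\subset\R^3$ be the cavity, with boundary $\Gamma$ and outer normal $n$. The particle has charge $q>0$, rest mass $m_0$, position $r$ and momentum $p$. Its charge profile $\varphi\in C^{2,1}(\R^3)$ is nonnegative, radial, supported in $B_R(0)$, and has integral one. With the speed of light $c$ we set
\[
\gamma(p)=\sqrt{1+|p|^2/(m_0c)^2},\qquad v(p)=\frac{p}{m_0\gamma(p)},\qquad \beta(p)=\frac{v(p)}c .
\]
Permittivity and permeability are normalized to one, as in the analysis of \cite{MST}. The state system is the Abraham model
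\begin{equation}\label{eq:model}
\begin{gathered}
\partial_tE-\curl B=-q\,\varphi(\cdot-r)\,v(p),\qquad \partial_tB+\curl E=0,\qquad E\times n|_\Gamma=0,\\
\dot r=v(p),\qquad \dot p=q\int_\Omega\varphi(x-r)\big[E+\beta(p)\times(B+\nabla\eta)\big]\,dx,\\
\Delta\eta=0\ \text{ in }\Omega,\qquad \eta=u\ \text{ on }\Gamma,
\end{gathered}
\end{equation}
with initial values $E_0,B_0,r_0,p_0$. The Gauss laws are conditions on the initial values and will not be needed.

We record that $v'(p)=(m_0\gamma)^{-1}(\mathrm{Id}-\beta\beta^\top)$. Hence, for $\xi\in\R^3$ and for unit vectors $e\perp p$,
\begin{equation}\label{eq:v}
\begin{gathered}
(v'(p)\xi)\times v=\frac{\xi\times v}{m_0\gamma},\qquad v'(p)v=\frac{v}{m_0\gamma^3},\qquad v'(p)e=\frac e{m_0\gamma},\\
v\cdot v''(p)[e,e]=-\frac{|\beta|^2}{m_0^2\gamma^2}.
\end{gathered}
\end{equation}

\section{The optimal control problem}\label{sec:problem}

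\subsection{Standing assumptions and notation}
Let $X=L^2(\Omega;\R^3)$, and let
\[
\HH=\{w\in H^1_0(\Omega):\Delta w\in L^2(\Omega),\ \partial_nw\in L^2(\Gamma)\},\quad
D=\{x\in\Omega:\dist(x,\Gamma)>R\}.
\]
We write $y=(r,p)$. The letter $C$ stands for a generic constant.

\begin{assumption}[Problem data]\label{as:data}
$\Omega$ is a bounded, simply connected Lipschitz domain for which $-\Delta:\HH\to L^2(\Omega)$ is an isomorphism. Moreover $E_0,B_0\in X$ and $\alpha>0$. The functions $J_1,J_2\in C^1(\R^3)$ are bounded below, $g_1,\dots,g_m\in C^1(\R^3)$, and $\tilde\Omega=\{g_1\le0,\dots,g_m\le0\}\subset D$.
\end{assumption}

This is the setting of \cite{MST}. An index $i$ is \emph{active} at $x\in\tilde\Omega$ if $g_i(x)=0$. We denote by $N(x)$ the convex cone generated by the active gradients $\nabla g_i(x)$.

\begin{assumption}[Regular wall]\label{as:wall}
We have $g_i(r_0)<0$ for all $i$. For every $x\in\tilde\Omega$ there is $d\in\R^3$ with $\nabla g_i(x)\cdot d<0$ for all active $i$.
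\end{assumption}

In particular, no convex combination of active gradients vanishes. The Slater condition \eqref{eq:slater} of \cite{MST} itself implies the first part of Assumption \ref{as:wall}, and it implies the second part at all points of the trajectory. For convex $g_i$ the second part follows from the first, with $d=r_0-x$.

\subsection{Rigorous formulation}
The operator $\cA(E,B)=(-\curl B,\curl E)$, with the boundary condition $E\times n=0$, is skew-adjoint on $X^2$. The fields are mild solutions with respect to the unitary group $\GG(t)=e^{-t\cA}$. For $u\in L^2(\Gamma)$ the potential $\eta_u\in L^2(\Omega)$ is defined by
\begin{equation}\label{eq:vw}
\int_\Omega\eta_u\,\Delta w\,dx=\int_\Gamma u\,\partial_nw\,d\varsigma\qquad\forall\,w\in\HH .
\end{equation}
It is harmonic in $\Omega$. By interior estimates, $u\mapsto\eta_u$ is bounded and linear with values in $C^k$ on each compact subset of $\Omega$. By Green's formula, $\eta_h=h$ for a harmonic polynomial $h$, which we identify with its trace.

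In \cite{MST} the term containing $\nabla\eta$ in \eqref{eq:model} is integrated by parts, so that it is defined for all $r\in\R^3$. (The volume term has the opposite sign there. For trajectories in $D$ this amounts to replacing $u$ by $-u$, which does not change the problem.) By \cite[Theorem 4.3]{MST}, every $u\in L^2(\Gamma)$ has a unique state $y_u=(r_u,p_u)\in C^1([0,T];\R^6)$. We call $u$ \emph{feasible} if $r_u([0,T])\subset\tilde\Omega$. The problem is
\begin{equation}\label{P}\tag{P}
\min_{u\text{ feasible}}\ \JJ(u):=\int_0^TJ_1(r_u(t))\,dt+J_2(r_u(T))+\frac\alpha2\|u\|_{L^2(\Gamma)}^2 .
\end{equation}
Local optimality refers to the norm of $L^2(\Gamma)$.

For a $C^1$ trajectory $r$ in $\tilde\Omega$ starting at $r_0$, let $I_i=\{t\in[0,T]:g_i(r(t))=0\}$, and let $I=\bigcup_iI_i$ be the set of \emph{contact times}. Then $0\notin I$, and
\begin{equation}\label{eq:tang}
\nabla g_i(r(t))\cdot\dot r(t)=0\ \text{ if }t\in I_i\setminus\{T\},\qquad
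\nabla g_i(r(T))\cdot\dot r(T)\ge0\ \text{ if }T\in I_i .
\end{equation}

\begin{definition}[Types of contact]\label{def:contact}
We say that the particle
\begin{itemize}
\item \emph{stops on the wall} if $\dot r(t)=0$ for some $t\in I$;
\item \emph{retraces into the wall} if $r([t-\delta,t])\subset r([0,t-\delta))$ for some $t\in I$ and some $\delta\in(0,t)$;
\item \emph{is reversed on the wall} if there are $s,t\in I$ such that $r(s)=r(t)$ and $\dot r(s)$ is a negative multiple of $\dot r(t)$;
\item \emph{ends head-on} if $T\in I$ and $\dot r(T)\in N(r(T))$;
\item \emph{ends transversally} if $\nabla g_i(r(T))\cdot\dot r(T)>0$ for all $i$ active at $r(T)$.
\end{itemize}
\end{definition}

If only one index is active at $r(T)$, a head-on impact with nonzero velocity is transversal.

\section{Analysis of the state equation}\label{sec:state}

We measure the coupling to the Maxwell field by
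\[
\vartheta=q^2+q\,\|(E_0,B_0)\|_{X^2}.
\]

\begin{lemma}\label{lem:state}
As long as $r$ stays in $D$, the system \eqref{eq:model} is equivalent to
\begin{equation}\label{eq:red}
\begin{gathered}
\dot r=v(p),\qquad \dot p=F[y]+q\,\beta(p)\times\nabla\eta_u(r),\\
F[y](t)=F_0(t,y(t))+\int_0^tF_1(t-\tau,y(t),y(\tau))\,d\tau .
\end{gathered}
\end{equation}
The functions $F_0,F_1$ are of class $C^2$, with $C^2$ norms at most $C\vartheta$ on each compact set. Along solutions, $|F[y]|\le C\vartheta$ and $|p|\le|p_0|+C\vartheta$. The constants do not depend on $u,q,E_0,B_0$.

The set of controls with $r_u([0,T])\subset D$ is open. On this set $y_u\in C^3([0,T];\R^6)$, and $u\mapsto y_u$ is of class $C^2$ with values in $C^1([0,T];\R^6)$.
\end{lemma}

\begin{proof}
The mean value property gives $\int\varphi(x-r)\nabla\eta_u\,dx=\nabla\eta_u(r)$ for $r\in D$. For $\xi\in\R^3$ define elements of $X^2$ by
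\[
\kappa(y,\xi)=\varphi(\cdot-r)\,\big(\xi,\ \xi\times\beta(p)\big),\qquad j(y)=-q\,\varphi(\cdot-r)\,\big(v(p),\ 0\big).
\]
Duhamel's formula yields \eqref{eq:red} with
\begin{align*}
\xi\cdot F_0(t,y)&=q\big((E_0,B_0),\GG(-t)\kappa(y,\xi)\big)_{X^2},\\
\xi\cdot F_1(t,y,y')&=q\big(j(y'),\GG(-t)\kappa(y,\xi)\big)_{X^2}.
\end{align*}
For $k=0,1,2$, the map $y\mapsto\kappa(y,\xi)$ is $C^k$ on $D\times\R^3$ with values in $H_0^{2-k}(\Omega)^6\hookrightarrow \operatorname{dom}(\cA^{2-k})$. Hence $\GG(-t)\kappa(y,\xi)\in X^2$ is jointly $C^2$ in $(t,y)$. As $j$ is $C^2$, the claims on $F_0,F_1$ follow. Unitarity and $|v|\le c$ give $|F[y]|\le C\vartheta$. The bound on $p$ follows from $p\cdot\dot p=p\cdot F[y]$. Differentiating \eqref{eq:red} twice in time gives $y\in C^3$.

The integrated form of \eqref{eq:red} is a $C^2$ equation for $(y,u)\in C([0,T];D\times\R^3)\times L^2(\Gamma)$. Its derivative in $y$ is the identity minus a Volterra operator, and so is invertible. The implicit function theorem and \eqref{eq:red} give the remaining assertions.
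\end{proof}

\section{Existence of an optimal control}\label{sec:ex}

We use Walsh's theorem \cite{Walsh}, \cite[Section 2.6]{AG}: if $V\subset\R^3$ is compact and has connected complement, then every function harmonic near $V$ is a uniform limit on $V$ of harmonic polynomials.

\begin{theorem}\label{thm:ex}
Under Assumptions \ref{as:data} and \ref{as:wall}, for all $\eps,\vartheta_1>0$ there is a harmonic polynomial $h_0$ such that the control $u=h_0/q$ keeps the particle in $B_\eps(r_0)$ on $[0,T]$ whenever $\vartheta\le\vartheta_1$. In particular, \eqref{P} has a globally optimal control.
\end{theorem}

\begin{proof}
We may assume $B_\eps(r_0)\subset\tilde\Omega$. We fold a long field line into this ball. For $a>0$ choose coordinates in which $r_0=(a,0,0)$. Put $\Theta=1+4cT/a$ and
\[
V=\big\{(\rho\cos\theta,\ \rho\sin\theta,\ \ell\rho^2\theta+\zeta):\ |\rho-a|\le\delta,\ |\zeta|\le\delta,\ |\theta|\le\Theta\big\}.
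\]
Choose first $a$, then $\ell>0$, and then $\delta\in(0,a/2)$ so small that $V\subset B_\eps(r_0)$ and $\delta<\pi\ell a^2/4$. Then $\rho,\theta,\zeta$ are coordinates near $V$, and $\theta+\ell x_3$ is harmonic near $V$. Its gradient is nonzero and orthogonal to $\nabla\rho$ and $\nabla\zeta$. Every point off the $x_3$-axis lies on a complete helix $\theta\mapsto(\rho\cos\theta,\rho\sin\theta,\ell\rho^2\theta+\zeta)$, and this helix meets $V$ in at most one compact arc. Thus every point outside $V$ can be joined to infinity outside $V$, and $\R^3\setminus V$ is connected.

Define $V'$ like $V$, with $\delta/2$ and $\Theta/2$. By Walsh's theorem and interior estimates there is a harmonic polynomial $h$ such that $b=\nabla h$ satisfies
\[
b\ne0,\qquad cT\,|b\cdot\nabla f|\le\tfrac\delta8|b|\qquad\text{on }V'\text{ for }f=\rho\text{ and }f=\zeta .
\]
Take $u=\Lambda ch/q$ with $\Lambda>0$. As long as $r\in V'$ we have $\Lambda\,\dot r\times b=\dot p-F[y]$, and hence
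\[
\frac d{dt}f(r)=\frac{(\dot r\cdot b)(b\cdot\nabla f)}{|b|^2}+\frac1\Lambda\,\frac{\nabla f\times b}{|b|^2}\cdot\big(\dot p-F[y]\big).
\]
We integrate in time, and integrate the term with $\dot p$ by parts. By Lemma \ref{lem:state}, $p$, $\dot r$ and $F[y]$ are bounded uniformly in $\Lambda$ and $\vartheta\le\vartheta_1$. Therefore $|f(r(t))-f(r_0)|\le\delta/8+C/\Lambda\le\delta/4$ for large $\Lambda$. Also $|\theta(r(t))|\le2cT/a<\Theta/2$. So the particle cannot reach $\partial V'$, and $h_0=\Lambda ch$ has the required property.

This control is feasible. By \cite[Theorem 5.1]{MST}, the existence of a feasible control implies that of a globally optimal one.
\end{proof}

\section{First-order necessary optimality conditions}\label{sec:nec}

In Subsections \ref{ss:lin}--\ref{ss:head} we fix a feasible control $u$ with state $y=(r,p)$. We put $M(t)=v'(p(t))$ and, where $\dot r\ne0$, $\tv=\dot r/|\dot r|$.

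\subsection{The linearized state equation}\label{ss:lin}
The derivative in $y$ of the right-hand side of the momentum equation in \eqref{eq:red}, and its adjoint in $L^2(0,T)$, have the form
\begin{align*}
(L\phi)(t)&=A(t)\phi(t)+\int_0^tK(t,\tau)\phi(\tau)\,d\tau,\\
(L^*\pi)(t)&=A(t)^\top\pi(t)+\int_t^TK(\tau,t)^\top\pi(\tau)\,d\tau,
\end{align*}
with $3\times6$ matrices $A,K$ of class $C^1$. We split $L^*\pi=(L_r^*\pi,L_p^*\pi)$. Consider the uniquely solvable Volterra system
\begin{equation}\label{eq:lin}
\dot\phi_r=M\phi_p+f_r,\qquad\dot\phi_p=L\phi+f_p,\qquad\phi(0)=0 .
\end{equation}
The derivative $\phi[h]$ of the state in a direction $h\in L^2(\Gamma)$ solves \eqref{eq:lin} with $f_r=0$ and $f_p=q\beta(p)\times\nabla\eta_h(r)$.

The \emph{adjoint state} of an $\R^3$-valued measure $\sigma$ on $[0,T]$ is the unique bounded solution of
\begin{equation}\label{eq:adj}
\varrho(t)=\sigma((t,T])+\int_t^TL_r^*\pi\,d\tau,\qquad
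\pi(t)=\int_t^T\big(M\varrho+L_p^*\pi\big)\,d\tau .
\end{equation}
Here $\varrho$ has bounded variation, while $\pi$ and $L^*\pi$ are Lipschitz and vanish at $T$. We extend all three by zero beyond $T$. Inserting \eqref{eq:adj} into $\int(\varrho\cdot\dot\phi_r+\pi\cdot\dot\phi_p)\,dt$ and using Fubini's theorem, we obtain
\begin{equation}\label{eq:dual}
\int\phi_r\cdot d\sigma=\int_0^T(\varrho\cdot f_r+\pi\cdot f_p)\,dt
\end{equation}
for the solution of \eqref{eq:lin}. We call $\sigma$ \emph{annihilating} if $\int\phi_r[h]\cdot d\sigma=0$ for all $h$. By \eqref{eq:dual} this means
\begin{equation}\label{eq:ann}
\int_0^T(\pi\times\dot r)\cdot\nabla\eta_h(r)\,dt=0\qquad\forall\,h\in L^2(\Gamma).
\end{equation}

\begin{definition}[Multipliers]
Let $\mu=(\mu_1,\dots,\mu_m)$ consist of finite nonnegative measures with $\supp\mu_i\subset I_i$. Put $|\mu|=\sum_i\mu_i$ and $\sigma_\mu=\sum_i\nabla g_i(r)\mu_i$. We call $\mu$ a \emph{Lagrange multiplier} if
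\begin{equation}\label{eq:lagr}
\JJ'(u)h+\int\phi_r[h]\cdot d\sigma_\mu=0\qquad\forall\,h\in L^2(\Gamma),
\end{equation}
and a \emph{degenerate multiplier} if $\mu\neq0$ and $\sigma_\mu$ is annihilating.
\end{definition}

The linearized Slater condition of \cite{MST} requires an $h\in L^2(\Gamma)$ with
\begin{equation}\label{eq:slater}
g_i(r(t))+\nabla g_i(r(t))\cdot\phi_r[h](t)<0\qquad\forall\,t\in[0,T],\ i=1,\dots,m .
\end{equation}

\begin{lemma}\label{lem:slater}
Condition \eqref{eq:slater} holds if and only if there is no degenerate multiplier. In that case a Lagrange multiplier exists if $u$ is locally optimal.
\end{lemma}

\begin{proof}
By scaling $h$, condition \eqref{eq:slater} holds if and only if the subspace of $\prod_iC(I_i)$ formed by the tuples $(\nabla g_i(r)\cdot\phi_r[h])_i$ meets the open cone of strictly negative tuples. Separation gives the first claim. The second is the multiplier rule of \cite{ZK}, as applied in \cite{MST}.
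\end{proof}

The following approximation result is proved in Appendix \ref{app:runge}.

\begin{lemma}\label{lem:runge}
Let $\psi\in C^1_c(\R^3)$, and let $S\subset[0,T]$ be compact, possibly empty, with $r(S)\cap\supp\psi=\emptyset$. There are harmonic polynomials $h_k$ such that $\nabla h_k(r)\to\nabla\psi(r)$ uniformly on $[0,T]$ and $\nabla^2h_k(r)\to0$ uniformly on $S$.
\end{lemma}

Thus \eqref{eq:ann} remains true with any $\psi\in C_c^1(\R^3)$ in place of $\eta_h$.

\subsection{Degenerate multipliers}\label{ss:deg}
We first localize \eqref{eq:ann}. Let $x\ne r_0$ be a point of the trajectory which is visited only with nonzero velocity, and hence finitely often. Let $e$ be the value of $\tv$ at one visit. The visits $t_1<\dots<t_k$ with $\tv=\pm e$ will be called the \emph{passes} of $(x,e)$.

Continue the solution of \eqref{eq:red} slightly beyond $T$, without creating new visits. Near $t_l$ the function $t\mapsto(r(t)-x)\cdot e$ has a $C^3$ inverse $\tau_l$. Put $x_l(s)=r(\tau_l(s))$. For small $s_0>0$ the sets $\tau_l((-s_0,s_0))$ are disjoint, and
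\begin{equation}\label{eq:only}
0<|s|<s_0,\quad r(t)=x_l(s)\qquad\Longrightarrow\qquad t\in\{\tau_1(s),\dots,\tau_k(s)\}.
\end{equation}
Indeed, such a $t$ is close to a visit of $x$. This visit is a pass, because the direction of $x_l(s)-x$ approaches $\pm e$ as $s\to0$.

Call a compact interval $\Sigma\subset(-s_0,s_0)\setminus\{0\}$ \emph{regular} if any two of the $x_j$ agree either everywhere or nowhere on $\Sigma$. Let $w\in C^1(\R;\R^3)$ be supported in a regular interval $\Sigma$, with $w\cdot x_l'=0$. Take $\chi_0\in C_c^\infty(\R^3)$ equal to one near $0$, and set
\begin{equation}\label{eq:psi}
\psi(z)=\chi_0\Big(\frac{z-x_l(s)}\eps\Big)\,w(s)\cdot(z-x_l(s)),\qquad s=(z-x)\cdot e .
\end{equation}
Then $\psi\in C_c^1(\R^3)$ and $\nabla\psi(x_l(s))=w(s)$. For small $\eps$, the support of $\psi$ meets the trajectory only in $x_l(\Sigma)$. To see this, suppose $r(t_\eps)\in\supp\psi$ and $t_\eps\to t$ along a sequence $\eps\to0$. By \eqref{eq:only}, $t=\tau_j(s)$ with $s\in\Sigma$ and $x_j(s)=x_l(s)$. Hence eventually $r(t_\eps)\in x_j(\Sigma)=x_l(\Sigma)$.

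\begin{lemma}\label{lem:cancel}
Let $\sigma$ be annihilating. For $s$ in a dense subset of $(-s_0,s_0)$ and every $l$,
\begin{equation}\label{eq:cluster}
\sum_{j:\ x_j(s)=x_l(s)}(\pi\times\tv)(\tau_j(s))=0 .
\end{equation}
Consequently,
\begin{equation}\label{eq:sum}
\sum_{j=1}^k(\pi\times\tv)(\tau_j(s))=0\qquad\text{for all }|s|<s_0 .
\end{equation}
\end{lemma}

\begin{proof}
The boundaries of the closed sets $\{x_j=x_l\}$ are nowhere dense. So the interiors of regular intervals cover a dense set. On a regular interval let $G(s)$ be the left-hand side of \eqref{eq:cluster}. Testing \eqref{eq:ann} with \eqref{eq:psi} gives $\int G\cdot w\,|x_l'|\,ds=0$ for all $w$ as above. Since $G$ is continuous and orthogonal to $x_l'$, it vanishes. Adding \eqref{eq:cluster} over the distinct points $x_l(s)$ gives \eqref{eq:sum} on a dense set, and by continuity everywhere.
\end{proof}

Positivity of a multiplier forces the opposite behavior at the end of its support.

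\begin{lemma}\label{lem:top}
Let $\nu$ be a degenerate multiplier, let $(\varrho,\pi)$ be the adjoint state of $\sigma_\nu$, and let $t^*=\max\supp|\nu|$. Then $\pi=0$ on $[t^*,T]$. If $\dot r(t^*)\notin N(r(t^*))$, then $\pi\times\dot r$ has no zero in some interval $(t^*-\delta,t^*)$.
\end{lemma}

\begin{proof}
The function $\omega(t)=\int(s-t)_+\,d|\nu|(s)$ is nonincreasing, and it is positive exactly for $t<t^*$. From \eqref{eq:adj},
\[
\Big|\pi(t)-\int_{(t,T]}\Big(\int_t^sM\,d\tau\Big)d\sigma_\nu(s)\Big|\le C\int_t^T\max_{[\tau,T]}|\pi|\,d\tau .
\]
Gronwall's lemma gives $\max_{[t,T]}|\pi|\le C\omega(t)$. This proves the first claim. It also bounds the right-hand side by $C(t^*-t)\omega(t)$ for $t<t^*$. Let $Z$ be the convex hull of the active gradients at $r(t^*)$. Only active indices contribute to $\sigma_\nu$ near $t^*$, so that
\[
\dist\big(\pi(t)/\omega(t),\,M(t^*)Z\big)\to0\qquad\text{as }t\uparrow t^* .
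\]
Every $z\in Z$ is nonzero and satisfies $z\cdot\dot r(t^*)\ge0$, by \eqref{eq:tang}. Hence $z\times\dot r(t^*)=0$ would imply $\dot r(t^*)\in N(r(t^*))$. By \eqref{eq:v}, $(M(t^*)z)\times\dot r(t^*)$ is therefore bounded away from zero on the compact set $Z$. The second claim follows.
\end{proof}

By \eqref{eq:tang}, the condition $\dot r(t^*)\notin N(r(t^*))$ holds whenever the particle neither stops on the wall nor ends head-on.

\begin{proposition}\label{prop:a}
If the particle does not stop on the wall, does not retrace into the wall and does not end head-on, then there is no degenerate multiplier.
\end{proposition}

\begin{proof}
Suppose there is one, and let $t^*$ be as in Lemma \ref{lem:top}. Take $x=r(t^*)$ and $e=\tv(t^*)$, and let $t^*=t_l$. For small $s<0$ we have $(\pi\times\tv)(\tau_l(s))\ne0$, whereas $\pi(\tau_j(s))=0$ for $j>l$. By \eqref{eq:cluster}, the closed set $\bigcup_{j<l}\{x_j=x_l\}$ contains a dense set of small $s<0$. It thus contains all small $s\le0$. This means that the particle retraces into the wall at $t^*$.
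\end{proof}

\begin{proposition}\label{prop:b}
Suppose that $I$ is a Lebesgue null set and that the particle neither stops nor is reversed on the wall. Then every degenerate multiplier is concentrated at $T$. If one exists, the particle ends head-on.
\end{proposition}

\begin{proof}
Let $\nu$ be degenerate and let $t\in I\setminus\{T\}$. Consider the passes of $(x,e)=(r(t),\tv(t))$. There is no reversal, so $\tv(t_j)=e$ and $\tau_j'>0$ for all $j$. By \eqref{eq:adj}, $\dot\pi+M\sigma_\nu((\,\cdot\,,T])$ agrees almost everywhere with a Lipschitz function. We differentiate \eqref{eq:sum} and use \eqref{eq:v}. It follows that
\[
\sum_jc_j(s)\,\sigma_\nu((\tau_j(s),T])\times\tv(\tau_j(s)),\qquad c_j=\frac{\tau_j'}{m_0\gamma(p(\tau_j))}>0,
\]
agrees almost everywhere with a Lipschitz function. Take $d$ from Assumption \ref{as:wall} at $x$, form the scalar product with $z=e\times d$, and differentiate once more, in the sense of distributions. If $\nu_{ij}$ is the image of $\nu_i$ under $\tau_j^{-1}$, we find that the measure
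\[
\sum_{i,j}c_j\,\big[\big(\nabla g_i(x_j)\times\tv(\tau_j)\big)\cdot z\big]\,\nu_{ij}
\]
has a bounded density near $s=0$. Only indices $i$ active at $x$ contribute there. For these, $\nabla g_i(x)\cdot e=0$ by \eqref{eq:tang}, so the bracket at $s=0$ equals $-\nabla g_i(x)\cdot d>0$. Hence every $\nu_{ij}$ is absolutely continuous near $0$. As $I$ is a null set, $\nu$ vanishes near every pass of $(x,e)$.

Thus $\nu$ is concentrated at $T$. Moreover, $T$ is the only pass of $(r(T),\tv(T))$, since an earlier pass would force $\nu$ to vanish near $T$ as well. Now \eqref{eq:sum} gives $\pi\times\dot r=0$ near $T$, and Lemma \ref{lem:top} gives $\dot r(T)\in N(r(T))$.
\end{proof}

\subsection{Head-on impacts}\label{ss:head}
In the remaining case the control has no first-order effect on the end point in the direction of motion. We show that a short detour pulls the end point back at second order, at almost no first-order displacement.

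\begin{lemma}\label{lem:detour}
Suppose that the particle does not stop on the wall, that it ends head-on, and that some degenerate multiplier is concentrated at $T$. Put $v_T=\dot r(T)$ and $Q(h)=v_T\cdot\frac{d^2}{d\eps^2}r_{u+\eps h}(T)\big|_{\eps=0}$. Then:
\begin{enumerate}
\item[(i)] $\{\phi_r[h](T):h\in L^2(\Gamma)\}=v_T^\perp$.
\item[(ii)] There are $k_\delta\in L^2(\Gamma)$ with $\phi_r[k_\delta](T)=0$ such that, as $\delta\downarrow0$, we have $\|\phi_r[k_\delta]\|_\infty\to0$ and $Q(h\pm k_\delta)\to-\infty$ for every fixed $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:tang}, the velocity at an earlier visit of $r(T)$ is orthogonal to $N(r(T))$, and so to $v_T$. Hence $T$ is the only pass of $(r(T),\tv(T))$. Let $\delta_T$ be the Dirac measure at $T$, and let $z\delta_T$ be annihilating. By \eqref{eq:sum}, its adjoint state satisfies $\pi\times\dot r=0$ on an interval $[T_0,T]$ with $T_0<T$. By \eqref{eq:adj},
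\begin{equation}\label{eq:nearT}
\varrho(t)=z+O(T-t),\qquad\pi(t)=(T-t)M(T)z+O\big((T-t)^2\big)\qquad(t<T).
\end{equation}
With \eqref{eq:v} we conclude that $z$ is a multiple of $v_T$. The degenerate multiplier provides a nonzero such $z$. This proves (i).

(ii) Let $(\varrho,\pi)$ be the adjoint state of the annihilating measure $v_T\delta_T$. Write $\phi=\phi[h]$, $b=\nabla\eta_h(r)$ and $H=\nabla^2\eta_h(r)$. The second derivative of $y_{u+\eps h}$ at $\eps=0$ solves \eqref{eq:lin} with
\[
f_r=v''(p)[\phi_p,\phi_p],\qquad f_p=L_2[\phi,\phi]+\frac{2q}c\big(M\phi_p\times b+\dot r\times H\phi_r\big).
\]
Here $L_2$ is the second derivative in $y$ of the right-hand side of the momentum equation. It satisfies $|L_2[\phi,\phi'](t)|\le C\max_{[0,t]}|\phi|\max_{[0,t]}|\phi'|$. By \eqref{eq:dual}, $Q(h)$ equals
\begin{multline*}
\QQ(b,H):=\int_0^T\Big(\varrho\cdot v''(p)[\phi_p,\phi_p]+\pi\cdot L_2[\phi,\phi]+\frac{2q}c\,\pi\cdot(M\phi_p\times b)\Big)dt\\
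+\frac{2q}c\int_0^{T_0}(\pi\times\dot r)\cdot H\phi_r\,dt .
\end{multline*}
For arbitrary $(b,H)\in W:=C([0,T];\R^3)\times C([0,T_0];\R^{3\times3})$, let $\phi$ solve \eqref{eq:lin} with $f_r=0$ and $f_p=q\beta\times b$. The same formula then defines a bounded quadratic form $\QQ$ on $W$.

Let $e_\perp(t)\perp\dot r(t)$ be a $C^1$ unit vector field near $T$. Take $\zeta\in C_c^\infty(0,1)$ with $\int\zeta^2=1$. For small $\delta<T-T_0$ put
\[
\zeta_\delta(t)=\zeta\Big(\frac{T-t}\delta\Big),\qquad b_\delta=\dot\zeta_\delta\,\frac{e_\perp\times\beta}{q|\beta|^2},\qquad\text{so that}\quad q\beta\times b_\delta=\dot\zeta_\delta\, e_\perp .
\]
The corresponding $\phi$ vanishes on $[0,T-\delta]$. On $[T-\delta,T)$, by \eqref{eq:lin}, \eqref{eq:nearT} and \eqref{eq:v},
\begin{gather*}
\phi_p=\zeta_\delta e_\perp+O(\delta),\qquad\phi_r=O(\delta),\qquad b_\delta=O(\delta^{-1}),\\
\varrho=\dot r+O(\delta),\qquad\pi=\frac{T-t}{m_0\gamma^3}\,\dot r+O(\delta^2).
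\end{gather*}
We use \eqref{eq:v} and the identity $\frac qc\,\dot r\cdot(M\phi_p\times b_\delta)=-\dot\zeta_\delta\,M\phi_p\cdot e_\perp$. With $\beta$ and $\gamma$ evaluated at time $T$, we obtain
\[
\QQ(b_\delta,0)=-\int_{T-\delta}^T\Big(\frac{|\beta|^2}{m_0^2\gamma^2}\,\zeta_\delta^2+\frac{2(T-t)}{m_0^2\gamma^4}\,\zeta_\delta\dot\zeta_\delta\Big)dt+O(\delta^2)
=-\frac{\delta}{m_0^2\gamma^2}+O(\delta^2).
\]
In the last step we integrated by parts and used $|\beta|^2+\gamma^{-2}=1$. Next consider the bilinear form of $\QQ$ at $(b_\delta,0)$ and an arbitrary $w\in W$. Its integrands vanish on $[0,T-\delta]$. On $[T-\delta,T]$ they are bounded by $C\|w\|_W$, because $|\pi|\,|b_\delta|\le C$. So the bilinear form is $O(\delta)\|w\|_W$, and
\begin{equation}\label{eq:minusinf}
\QQ\big(w\pm\delta^{-3/4}(b_\delta,0)\big)\to-\infty\qquad\text{uniformly for bounded }w\in W .
\end{equation}

By \eqref{eq:psi}, $b_\delta=\nabla\psi(r)$ for some $\psi\in C^1_c(\R^3)$ whose support does not meet $r([0,T_0])$. Lemma \ref{lem:runge} gives a harmonic polynomial $k'_\delta$ whose pair $(b,H)$ lies within distance $\delta$ of $\delta^{-3/4}(b_\delta,0)$ in $W$. Then $\|\phi_r[k_\delta']\|_\infty=O(\delta^{1/4})$. Since $h\mapsto\phi_r[h](T)$ has finite rank, there is $k_\delta''$ with $\phi_r[k_\delta''](T)=\phi_r[k'_\delta](T)$ and $\|k''_\delta\|_{L^2(\Gamma)}=O(\delta^{1/4})$. By \eqref{eq:minusinf}, $k_\delta=k_\delta'-k_\delta''$ has the required properties.
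\end{proof}

We have no bound on the norm of $k_\delta$, nor on $\JJ'(u)k_\delta$. None is needed, because the detour can be taken to either side.

\begin{proposition}\label{prop:head}
Let $u$ be locally optimal and let $g_i\in C^{1,1}_{\rm loc}(\R^3)$ for all $i$. Suppose that the particle does not stop on the wall, that it ends head-on and transversally, and that all degenerate multipliers are concentrated at $T$. Then a Lagrange multiplier exists.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:slater} we may assume that a degenerate multiplier exists, so Lemma \ref{lem:detour} applies. Put $x=r(T)$. By transversality there is $T_1<T$ such that, for all controls $\tilde u$ near $u$, the function $g_i(r_{\tilde u})$ is strictly increasing on $[T_1,T]$ if $i$ is active at $x$, and negative there otherwise. In particular, the sets $I_i'=I_i\setminus\{T\}$ are compact. Let
\[
\mathcal P=\{h\in L^2(\Gamma):\nabla g_i(x)\cdot\phi_r[h](T)\le0\text{ for all $i$ active at }x\}.
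\]
We claim that
\begin{equation}\label{eq:claim}
h\in\mathcal P,\quad\nabla g_i(r)\cdot\phi_r[h]<0\text{ on }I_i'\text{ for all }i\qquad\Longrightarrow\qquad\JJ'(u)h\ge0 .
\end{equation}

Let $h$ be as in \eqref{eq:claim} and put $\tilde h=h\pm k_\delta$. For small $\delta$, also $\tilde h$ satisfies the hypotheses of \eqref{eq:claim}, and $\phi_r[\tilde h](T)=\phi_r[h](T)=:\xi$. Take $d$ from Assumption \ref{as:wall} at $x$. Since $0\neq v_T\in N(x)$, we have $v_T\cdot d<0$. Hence
\[
\Lambda:=\frac{Q(\tilde h)}{2\,v_T\cdot d}\to+\infty\qquad\text{as }\delta\downarrow0 .
\]
By Lemma \ref{lem:detour}(i) there is $h_2$ with
\[
\phi_r[h_2](T)=\Lambda d-\tfrac12\tfrac{d^2}{d\eps^2}r_{u+\eps\tilde h}(T)\big|_{\eps=0}.
\]
For $u_\eps=u+\eps\tilde h+\eps^2h_2$ we obtain $r_{u_\eps}(T)=x+\eps\xi+\eps^2\Lambda d+o(\eps^2)$ as $\eps\downarrow0$. For active $i$ this yields
\[
g_i(r_{u_\eps}(T))\le\eps^2\big(\Lambda\,\nabla g_i(x)\cdot d+C|\xi|^2\big)+o(\eps^2),
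\]
where $C$ depends only on $g_i$. Fix $\delta$ so small that the bracket is negative for both signs and all active $i$. For small $\eps>0$ the constraints then hold at $T$, and hence on $[T_1,T]$. On $[0,T_1]$ they follow from the uniform expansion
\[
g_i(r_{u_\eps})=g_i(r)+\eps\nabla g_i(r)\cdot\phi_r[\tilde h]+o(\eps),
\]
since the coefficient of $\eps$ is negative near $I_i'$. Thus $u_\eps$ is feasible, and $\JJ'(u)(h\pm k_\delta)\ge0$. Adding the two inequalities proves \eqref{eq:claim}.

By \eqref{eq:claim}, the image of the convex cone $\mathcal P$ under $h\mapsto(\JJ'(u)h,(\nabla g_i(r)\cdot\phi_r[h])_i)$ misses the open negative cone of $\R\times\prod_iC(I_i')$. Separation gives $\lambda_0\ge0$ and nonnegative measures $\mu_i'$ on $I_i'$, not all zero, with
\[
\lambda_0\JJ'(u)h+\int\phi_r[h]\cdot d\sigma_{\mu'}\ge0\qquad\forall\,h\in\mathcal P .
\]
The cone $\mathcal P$ is defined by finitely many linear inequalities. By Farkas' lemma we can add nonnegative atoms at $T$ to the $\mu_i'$ with $i$ active at $x$, so that the resulting $\mu$ satisfies $\lambda_0\JJ'(u)h+\int\phi_r[h]\cdot d\sigma_\mu=0$ for all $h$. If $\lambda_0=0$, then $\mu$ is a degenerate multiplier which is not concentrated at $T$. This is excluded, so $\mu/\lambda_0$ is a Lagrange multiplier.
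\end{proof}

\subsection{KKT conditions}
We now collect these results.

\begin{theorem}[KKT conditions]\label{thm:kkt}
Let Assumptions \ref{as:data} and \ref{as:wall} hold. Let $u$ be a locally optimal control for \eqref{P}, with states $(E,B,\eta,r,p)$, such that the particle does not stop on the wall. Assume one of the following, in the terminology of Definition \ref{def:contact}.
\begin{enumerate}
\item[(a)] The particle neither retraces into the wall nor ends head-on.
\item[(b)] All $g_i$ belong to $C^{1,1}_{\rm loc}(\R^3)$, the contact times form a Lebesgue null set, the particle is not reversed on the wall, and if it ends head-on, it ends transversally.
\end{enumerate}
Then there are finite measures $\mu_1,\dots,\mu_m$ on $[0,T]$ and adjoint states
\begin{gather*}
(\Phi,\Psi)\in C([0,T];X)^2,\qquad\chi\in W^{1,\infty}(0,T;\HH),\\
\varrho\in{\rm BV}([0,T];\R^3),\qquad\pi\in W^{1,\infty}(0,T;\R^3)
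\end{gather*}
which satisfy the following system.

\smallskip\noindent\underline{Adjoint Maxwell equations} (in the mild sense):
\[
-\partial_t(\Phi,\Psi)+\cA^*(\Phi,\Psi)=\varphi(\cdot-r)\big(\pi,\ \pi\times\beta(p)\big),\qquad\Phi(T)=\Psi(T)=0 .
\]
\underline{Adjoint ODE system:} for $0\le t<T$,
\begin{align*}
\varrho(t)&=\nabla J_2(r(T))+\int_t^T\big(\nabla J_1(r)+\nabla_{\hat r}\mathcal F(\tau,r,p)\big)d\tau+\sum_i\int_{(t,T]}\nabla g_i(r)\,d\mu_i,\\
\pi(t)&=\int_t^T\big(v'(p)\varrho+\nabla_{\hat p}\mathcal F(\tau,r,p)\big)d\tau,
\end{align*}
where
\begin{multline*}
\mathcal F(t,\hat r,\hat p)=q\int_\Omega\varphi(x-\hat r)\Big(\pi(t)\cdot\big[E(t)+\beta(\hat p)\times(B(t)+\nabla\eta)\big]\\
-q\,v(\hat p)\cdot\Phi(t)\Big)dx .
\end{multline*}
\underline{Adjoint Poisson equation:}
\[
-\Delta\chi(t)=\big(\nabla\varphi(\cdot-r(t))\times\beta(p(t))\big)\cdot\pi(t)\ \text{ in }\Omega,\qquad\chi(t)=0\ \text{ on }\Gamma .
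\]
\underline{Gradient equation:}
\[
u=\frac q\alpha\int_0^T\partial_n\chi(t)\,dt\qquad\text{a.e.\ on }\Gamma .
\]
\underline{Complementarity relations:}
\[
\mu_i\ge0,\qquad g_i(r)\le0,\qquad\int g_i(r)\,d\mu_i=0,\qquad i=1,\dots,m .
\]
If the particle does not end head-on, the Slater condition \eqref{eq:slater} holds as well.
\end{theorem}

\begin{proof}
If the particle does not end head-on, Proposition \ref{prop:a} or Proposition \ref{prop:b} excludes degenerate multipliers. Lemma \ref{lem:slater} then gives \eqref{eq:slater} and a Lagrange multiplier $\mu$. If it ends head-on, we are in case (b), and Propositions \ref{prop:b} and \ref{prop:head} give $\mu$.

It remains to rewrite \eqref{eq:lagr}, which we do along the lines of \cite{MST}. Let $(\varrho,\pi)$ be the adjoint state of
\[
\sigma=\nabla J_1(r)\,dt+\nabla J_2(r(T))\,\delta_T+\sigma_\mu .
\]
Put $(\Phi,\Psi)(t)=\int_t^T\GG(t-\tau)\kappa(y(\tau),\pi(\tau))\,d\tau$, and define $\chi$ by the adjoint Poisson equation. The formulas for $F_0,F_1$ in the proof of Lemma \ref{lem:state} give $(L^*\pi)(t)=\nabla_{(\hat r,\hat p)}\mathcal F(t,r(t),p(t))$. So \eqref{eq:adj} is the adjoint ODE system. By \eqref{eq:dual}, equation \eqref{eq:lagr} reads
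\[
\alpha\int_\Gamma uh\,d\varsigma+q\int_0^T\pi\cdot\big(\beta(p)\times\nabla\eta_h(r)\big)dt=0\qquad\forall\,h\in L^2(\Gamma).
\]
We have $\nabla\eta_h(r)=-\int_\Omega\eta_h\nabla\varphi(x-r)\,dx$. Together with \eqref{eq:vw}, this shows that the integrand in the time integral equals $-\int_\Omega\eta_h\Delta\chi\,dx=-\int_\Gamma h\,\partial_n\chi\,d\varsigma$. The gradient equation follows.
\end{proof}

\begin{remark}
This is the optimality system of \cite[Theorem 6.6]{MST}, written with the sign conventions of \eqref{eq:model} and \eqref{eq:lagr}. The integrated form of the adjoint ODE contains the jump conditions and allows an atom of $\mu$ at $T$. The boundary terms in \cite{MST} which contain $\varphi$ vanish on feasible trajectories.
\end{remark}

For weak coupling, the hypotheses on the optimal trajectory can be replaced by a hypothesis on the free flight $\bar r(t)=r_0+t\,v(p_0)$.

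\begin{assumption}[Free flight]\label{as:free}
We have $p_0\ne0$. If $\bar r([0,T])\subset\tilde\Omega$ and $\bar r$ ends head-on, then $T$ is its only contact time and it ends transversally.
\end{assumption}

\begin{remark}\label{rem:free}
Let $p_0\neq0$. For convex $g_i$, Assumption \ref{as:free} always holds. Indeed, $g_i(x)=0$ implies $\nabla g_i(x)\cdot(x-r_0)\ge-g_i(r_0)>0$, and \eqref{eq:tang} applies. For general $g_i$ it can fail for at most one value of $T$, because a free flight which ends head-on leaves $\tilde\Omega$ immediately afterwards.
\end{remark}

The limit of vanishing coupling is \eqref{eq:red} with $F=0$ and, after rescaling the control, $q=1$. We call this the \emph{uncoupled system}. Subsections \ref{ss:lin} and \ref{ss:deg} use only the form of \eqref{eq:red}, and so they apply to it. The next lemma is proved in Appendix \ref{app:limit}.

\begin{lemma}\label{lem:limit}
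Let $p_0\ne0$. If a feasible trajectory of the uncoupled system has a degenerate multiplier, then it is the free flight and it ends head-on.
\end{lemma}

\begin{theorem}[KKT conditions for weak coupling]\label{thm:weak}
Let Assumptions \ref{as:data}, \ref{as:wall} and \ref{as:free} hold, and let $g_i\in C^{1,1}_{\rm loc}(\R^3)$ for all $i$.
\begin{enumerate}
\item[(i)] For every $C_0>0$ there is $\vartheta_0>0$, independent of $q,E_0,B_0,J_1,J_2,\alpha$, with the following property. If $\vartheta\le\vartheta_0$, then every locally optimal control with $q\|u\|_{L^2(\Gamma)}\le C_0$ satisfies the optimality system of Theorem \ref{thm:kkt}.
\item[(ii)] Fix all data except $q$. There is $q_0>0$ such that, for $0<q\le q_0$, problem \eqref{P} has a globally optimal control, and every globally optimal control satisfies this system.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We show that for small $\vartheta$ every feasible control with $q\|u\|_{L^2(\Gamma)}\le C_0$ satisfies one of two alternatives: either there is no degenerate multiplier, or $I=\{T\}$ and the particle ends transversally. At a local minimizer, the first alternative gives a Lagrange multiplier by Lemma \ref{lem:slater}, and hence the optimality system. The second is covered by Theorem \ref{thm:kkt}(b).

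Suppose that both alternatives fail for controls $u_k$ with states $y_k$, where $\vartheta_k\to0$. Let $\nu^k$ be degenerate multipliers of total mass one. We pass to a subsequence with $q_ku_k\rightharpoonup\bar u$ in $L^2(\Gamma)$ and $\nu^k\to\nu$ weakly$^*$. Then $q_k\eta_{u_k}\to\eta_{\bar u}$ locally uniformly with all derivatives. By Lemma \ref{lem:state} and the Arzel\`a--Ascoli theorem, we may also assume that $y_k$ converges uniformly to a feasible trajectory $y=(r,p)$ of the uncoupled system with control $\bar u$. In particular $r_k\to r$ in $C^1$.

The coefficients $M,A,K$ of the linearizations converge uniformly as well. Hence, for each $h$, the linearized states in the directions $h/q_k$ converge uniformly to that of the uncoupled system in the direction $h$. So $\sigma_\nu$ is annihilating. Moreover $\nu$ has total mass one, and $\int g_i(r)\,d\nu_i=\lim\int g_i(r_k)\,d\nu_i^k=0$. Thus $\nu$ is a degenerate multiplier.

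By Lemma \ref{lem:limit} and Assumption \ref{as:free}, $T$ is the only contact time of $r$, and $r$ ends transversally. Hence there is $T_1<T$ such that, for large $k$, each $g_i(r_k)$ is negative on $[0,T_1]$, and on $[T_1,T]$ it is either negative or has a positive derivative. As $r_k$ is feasible and $\nu^k\neq0$, the second alternative holds for $u_k$. This is a contradiction.

(ii) Let $q$ be so small that $\vartheta\le1$. Theorem \ref{thm:ex} gives a globally optimal control, and a feasible control $h_0/q$ with $h_0$ independent of $q$. Let $u$ be any globally optimal control. Since $J_1,J_2$ are bounded on $\tilde\Omega$ and $q\le1$, the inequality $\JJ(u)\le\JJ(h_0/q)$ implies
\[
q^2\|u\|_{L^2(\Gamma)}^2\le\|h_0\|_{L^2(\Gamma)}^2+C/\alpha=:C_0^2 .
\]
Now (i) applies for small $q$.
\end{proof}

\begin{remark}
The thresholds $\vartheta_0$ and $q_0$ come from a compactness argument and are not explicit. Outside the weak coupling regime, we do not decide whether multipliers exist for smooth data when the particle stops on the wall or when both (a) and (b) fail.
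\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Test setting}
Let $\Omega$ be a ball about $r_0=0$ of radius larger than $R$, and let $p_0$ be a positive multiple of $e_1$. Let $B_0=0$, and let $E_0$ be a radial field, for instance the electrostatic field of the charge. We write $x=(x_1,x_\perp)$ and split $r,p,y$ in the same way. Maxwell's equations and the data are invariant under the rotation $x\mapsto(x_1,-x_\perp)$, so $F$ commutes with it. By uniqueness, the trajectory for $u=0$ lies on the $x_1$-axis. Choose $T$ so small that $\overline{B_{2cT}(0)}\subset D$ and that this trajectory has $\dot r_1>0$. Call its end point $\ell e_1$; then $0<\ell<cT$.

For small $u$, Lemma \ref{lem:state} gives $\|y_\perp\|_\infty\le C\|r_\perp\|_{C^1}$ and $\|r_\perp\|_{C^2}\le C\|u\|$, where $\|u\|$ is the norm in $L^2(\Gamma)$. The first components of $v(p)$ and $F[y]$ are $C^2$ and even in $y_\perp$. They therefore differ from their values at $y_\perp=0$ by $O(\|y_\perp\|_\infty^2)$. The first component of the control force is $O(\|u\|\,|p_\perp|)$. Gronwall's lemma and the Gagliardo--Nirenberg inequality $\|f\|_{C^1}\le C\|f\|_{C^2}^{2/3}\|f\|_{L^1}^{1/3}$ on $[0,T]$ give
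\begin{equation}\label{eq:ex}
|r_1(T)-\ell|\le C\|u\|\,\|r_\perp\|_{C^1}\le C\|u\|^{5/3}\|r_\perp\|_{L^1}^{1/3}.
\end{equation}
In particular $|r_1(T)-\ell|\le C\|u\|^2$, so $e_1\delta_T$ is annihilating at $u=0$. In both examples $m=2$ and $g_2(x)=|x|^2-4\ell^2$. The constraints will be convex and negative at $r_0$, so Assumption \ref{as:wall} holds.

\subsection{Failure of the Slater condition}
Let $g_1(x)=x_1-\ell$. Then $(\delta_T,0)$ is a degenerate multiplier at $u=0$, and \eqref{eq:slater} is false. Condition (b) of Theorem \ref{thm:kkt} holds. The theorem therefore applies to every objective for which $u=0$ is locally optimal, for example to $J_1=0$ and $J_2(x)=|x-\ell e_1|^2$. The theorem of \cite{MST} applies to none of them.

\subsection{Failure of the KKT conditions}
Now take the $C^1$ data
\[
g_1(x)=x_1-\ell+|x_2|^{11/10},\qquad J_1(x)=|x_\perp|^{11/10},\qquad J_2(x)=\sin x_2 .
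\]
For a small feasible $u$ put $s=\int_0^TJ_1(r)\,dt+\frac\alpha2\|u\|^2$. Then $\|u\|\le Cs^{1/2}$ and $\|r_\perp\|_{L^1}\le Cs^{10/11}$. Feasibility and \eqref{eq:ex} give
\[
|r_2(T)|^{11/10}\le|r_1(T)-\ell|\le Cs^{5/6+10/33}=Cs^{25/22}.
\]
Hence $\JJ(u)\ge s-Cs^{125/121}\ge0=\JJ(0)$ for small $u$, and $u=0$ is locally optimal. At $u=0$, equation \eqref{eq:lagr} reduces to $e_2\cdot\phi_r[h](T)=0$ for all $h$. This contradicts Lemma \ref{lem:detour}(i), so there is no Lagrange multiplier. Thus head-on impacts cannot be admitted in Theorem \ref{thm:kkt}(a), and $C^{1,1}$ cannot be replaced by $C^1$ in Theorem \ref{thm:kkt}(b).

\appendix

\section{Proof of Lemma \ref{lem:runge}}\label{app:runge}

After mollification we may assume $\psi\in C_c^\infty(\R^3)$. Let $\sigma_1$ be a vector measure on $[0,T]$ and $\sigma_2$ a matrix measure on $S$, such that the distribution
\[
\Lambda(f)=\int\nabla f(r)\cdot d\sigma_1+\int_S\nabla^2f(r):d\sigma_2
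\]
vanishes on all harmonic polynomials. By the Hahn--Banach theorem it suffices to show $\Lambda(\psi)=0$.

The set $V=r([0,T])$ has Lebesgue measure zero. Its complement is connected. Indeed, for $x\notin V$ the $C^1$ curve $(r-x)/|r-x|$ does not cover the unit sphere, so some ray from $x$ avoids $V$.

The potential $U=\Lambda*(4\pi|\cdot|)^{-1}$ is harmonic outside $V$. For large $|x|$, the function $|x-\cdot|^{-1}$ is near $V$ a uniformly convergent series of harmonic polynomials, and so $U(x)=0$. By analyticity, $U=0$ outside $V$. On $\R^3\setminus r(S)$ the distribution $U$ is a locally integrable function, because $\nabla|\cdot|^{-1}$ is locally integrable and the contribution of $\sigma_2$ is smooth there. As $V$ is a null set, $U=0$ on $\R^3\setminus r(S)$. Hence $\Lambda=-\Delta U$ vanishes on this open set, which contains $\supp\psi$. \qed

\section{Proof of Lemma \ref{lem:limit}}\label{app:limit}

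The trajectory solves the autonomous system $\dot r=v(p)$, $\dot p=v(p)\times b(r)$, where $b=\nabla\eta_u/c$ is real analytic. So $r$ is real analytic near $[0,T]$ and has constant nonzero speed. Let $P$ be the smallest $t\in(0,T)$ with $y(t)=y(0)$, and put $P=T$ if there is none. If $P<T$, then $y$ is $P$-periodic.

There are only finitely many pairs $0\le s<t\le P$ with $r(s)=r(t)$. Otherwise, distinct such pairs $(s_k,t_k)$ converge to some $(s,t)$. By local injectivity, $s<t$, and $s_k\ne s$ for large $k$. The two analytic arcs through $r(s)=r(t)$ then coincide, so $r(t+\tau)=r(s\pm\tau)$ for small $\tau$. With the minus sign, analytic continuation gives $\dot r((s+t)/2)=0$, which is impossible. With the plus sign we get $y(t-s)=y(0)$, so that $s=0$ and $t=P$. But then $r(s_k)=r(t_k-P)$ with $t_k-P\le0<s_k$, contrary to local injectivity.

Let $\nu$ be a degenerate multiplier and let $(\varrho,\pi)$ be the adjoint state of $\sigma_\nu$, all extended by zero beyond $T$. On $(0,P)$ define $\bar\pi(t)=\sum_{l\ge0}\pi(t+lP)$. Define $\bar\varrho$, $\bar\nu_i$ and $\bar\sigma=\sum_i\nabla g_i(r)\bar\nu_i$ by the same summation. From \eqref{eq:adj} we obtain, on $(0,P)$,
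\begin{equation}\label{eq:fold}
-\dot{\bar\pi}=M\big(\bar\varrho+b(r)\times\bar\pi\big),\qquad-d\bar\varrho=b'(r)^\top(\bar\pi\times\dot r)\,dt+d\bar\sigma .
\end{equation}
For all but finitely many $t\in(0,P)$, the point $r(t)$ differs from $r_0$ and is visited exactly at the times $t+lP\le T$. Thus \eqref{eq:sum} with $s=0$ gives $\bar\pi\times\dot r=0$ at these $t$, and by continuity on all of $(0,P)$.

Write $\bar\pi=\lambda p$ with $\lambda$ Lipschitz. Since $M(b\times p)=b\times v=-\dot p$, the first equation in \eqref{eq:fold} becomes $M\bar\varrho=-\dot\lambda p$. Hence $\bar\varrho=a\dot r$ with a scalar function $a$ of bounded variation. The second equation becomes
\[
d\bar\sigma=-\dot r\,da-a\ddot r\,dt .
\]
By \eqref{eq:tang}, $\dot r\cdot d\bar\sigma=0$. If $P<T$, this includes a possible contribution from time $T$, since $y(T)=y(T-P)$. Also $\dot r\cdot\ddot r=0$. Therefore $a$ is constant and $d\bar\sigma=-a\ddot r\,dt$. As $r_0$ is not on the wall, $\bar\sigma$ vanishes near $0$. By analyticity, $a\ddot r\equiv0$ and $\bar\sigma=0$. No convex combination of active gradients vanishes, so $\bar\nu=0$ on $(0,P)$.

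If $P<T$, the times $lP$ are not contact times, and we obtain the contradiction $\nu=0$. So $P=T$, and $\nu$ is concentrated at $T$. Then
\[
0\ne\sigma_\nu(\{T\})=\lim_{t\uparrow T}\varrho(t)=a\,\dot r(T).
\]
Thus $a\neq0$, and $a>0$ by \eqref{eq:tang}. We conclude that $\ddot r\equiv0$ and $\dot r(T)\in N(r(T))$. \qed

\end{document}
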